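# On the Price of Not Knowing the Number of Wiretaps in 1-2-1 Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure schemes for 1-2-1 networks steer their beams for a given number $K$ of wiretapped edges. We ask how much rate is lost if the beam schedule is fixed before $K$ is known, while the code may still depend on $K$. We consider acyclic noiseless networks with unit-capacity edges, $M$ beams at each terminal, and randomness only at the source.

We first characterize the topologies that lose nothing. Replace each edge of a graph by a bundle of two-hop paths. One schedule is optimal for every $K$, whatever the bundle sizes and $M$, if and only if no relay of the graph can be reached through two different source edges. Three-layer atomic networks have this property. Every graph without it can be made to lose a factor of at least $3/2-\varepsilon$.

We then find the order of the worst loss. Let $\widehat M$ be the capacity without an eavesdropper, and let $K$ be at most a fraction $1-\delta$ of the minimum edge cut. The loss factor is at most $1+\ln(\widehat M/\delta)$. In the worst case it is at least $1+\frac12+\dots+\frac1{\widehat M}$, and it is $\Omega(\log(1/\delta))$ even when $\widehat M=1$. The lower bounds hold for nonlinear codes as well.

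## I. Introduction

The 1-2-1 model [1] describes millimeter wave networks in which a link is usable only while the beams at its two ends point at each other. A transmission scheme therefore has two parts: a schedule for the beams, and a code for the links that the schedule activates. Secrecy against an eavesdropper on $K$ unknown edges was first studied in this model in [2], and particular topologies were treated in [3] and [4]. In each of these works $K$ is given.

Milanian, Jeong and Cardone [4] determined the secrecy capacity of *atomic* networks with sufficiently many terminal beams. They also observed that their best transmission strategy changes with $K$ on a fixed network. This raises a question with no wired counterpart. In a wired unit-capacity network, the same edge-disjoint paths are optimal for every $K$ [5]. In a 1-2-1 network, a change of strategy may require every relay to re-steer, and $K$ is rarely known when the network is configured. *Must the beam schedule depend on $K$, and what is lost if it cannot?*

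We measure the loss by the *price* of a fixed schedule, which is the largest ratio, over $K$, of the secrecy capacity to the best secure rate under that schedule. Our contributions are as follows.

1. We characterize the graphs whose expansions by bundles of two-hop paths always have price one. They include the graphs underlying atomic networks, so the dependence on $K$ seen in [4] can be removed.
2. For arbitrary networks we prove a logarithmic upper bound on the price, and we show that it is the best possible bound in terms of the capacities.
3. We exhibit two separate causes of a large price. One is a conflict between routes. The other comes from coding at the relays, and it appears as soon as the atoms of a network feed a common relay.
4. We give a polynomial-time routing schedule whose guarantee, stated with a slack in $K$, has the optimal constant.

None of the bounds for general networks requires a formula for the secrecy capacity.

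The closest earlier results are those of [2], whose optimal schedules for one terminal beam, and for networks with equal edge and vertex connectivity, do not depend on $K$. Codes that are universal over networks, or that protect data at several levels, have been studied on fixed links [6]–[8]. We are not aware of earlier work on the cost of fixing the schedule.

Several of our tools are borrowed. Cancelling keys at relays, and splitting a link into many thin links to make it useless to the eavesdropper, are due to Cui, Ho and Kliewer [9]. Capping the load of each edge is the idea behind multiroute flows [10], and it is applied to 1-2-1 networks in [11]. The time-sharing weights in Theorem 2 are those of Ball and Queyranne for online booking [12], and logarithmic losses of a similar kind occur for incremental flows [13].

**Paper organization.** Section II gives the model and the known bounds. Section III states our results, and Section IV proves them. Three lemmas are proved in the appendix.

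**Notation.** We write $[a:b]=\{a,\dots,b\}$ and $[m]=[1:m]$. The harmonic number is $\Lambda_m=\sum_{a=1}^m 1/a$. For an edge set $\mathcal F$, we let $y(\mathcal F)=\sum_{e\in\mathcal F}y_e$ and $T_{\mathcal F}=(T_e:e\in\mathcal F)$. Entropies are measured in packets.

## II. System Model and Known Results

A network is a directed acyclic graph $G=(\mathcal V,\mathcal E)$ with a source $\mathsf S$ and a destination $\mathsf D$. It has no parallel edges and no edge $(\mathsf S,\mathsf D)$, and every vertex lies on an $\mathsf S$–$\mathsf D$ path. The vertices other than $\mathsf S$ and $\mathsf D$ are *relays*.

An active edge carries one packet, an element of $\mathbb F_q$, per time slot. In each slot a relay has at most one active incoming edge and one active outgoing edge, while $\mathsf S$ and $\mathsf D$ have at most $M$ active edges each. As in [2], only $\mathsf S$ generates randomness.

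The maximum numbers of edge-disjoint and of vertex-disjoint $\mathsf S$–$\mathsf D$ paths are $H_e$ and $H_v$. We let $\widehat M=\min\{M,H_v\}$.

**Definition 1.** A *schedule* is a vector $y\in[0,1]^{\mathcal E}$ that sums to at most $1$ over the incoming edges of each relay, to at most $1$ over the outgoing edges of each relay, and to at most $M$ over the edges of each terminal.

Here $y_e$ is the fraction of time that $e$ is active. By the integrality of the bipartite $b$-matching polytope, the schedules are exactly the convex combinations of valid beam configurations.

In a code of length $n$ for $y$, edge $e$ carries a string $T_e$ of $\lfloor ny_e\rfloor$ packets. The nodes act in topological order, with successive blocks pipelined, and a relay may apply any function to what it receives.

A rate $R$ is achievable for $(y,K)$ if the following holds for every $\varepsilon>0$ and all large $n$. Some code delivers a uniform message $W$ with $H(W)\ge n(R-\varepsilon)$, without error, and
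$$I(W;T_{\mathcal Z})\le\varepsilon\qquad\text{for all }\mathcal Z\subseteq\mathcal E,\ |\mathcal Z|\le K. \tag{1}$$
Let $\mathsf C(y,K)$ be the supremum of these rates. It is nonincreasing in $K$, and it is concave in $y$ by time sharing. The secrecy capacity is $\mathsf C_s(K)=\sup_y\mathsf C(y,K)$.

**Definition 2.** The *price* of a nonempty set $\mathcal K\subseteq[0:H_e-1]$ is
$$\pi(\mathcal K)=\inf_y\ \max_{K\in\mathcal K}\ \frac{\mathsf C_s(K)}{\mathsf C(y,K)} .$$
We write $\pi$ for $\pi([0:H_e-1])$.

Only the activation times are fixed in Definition 2. The encoder and all relay operations may be redesigned for each $K$.

It is shown in [2] that, for $K\le H_e$,
$$1-\frac K{H_e}\ \le\ \mathsf C_s(K)\ \le\ \min\{M,H_e\}\Big(1-\frac K{H_e}\Big). \tag{2}$$
The schedule that gives the lower bound does not depend on $K$, so $\pi\le M$.

**Definition 3.** A *skeleton* $\Gamma$ is a graph satisfying the conditions above, except that the edge $(\mathsf S,\mathsf D)$ is allowed. An *expansion* of $\Gamma$ assigns an integer *width* $w_e\ge1$ to each edge $e=(u,v)$, and replaces $e$ by a *bundle* of $w_e$ two-hop paths from $u$ to $v$ through new relays. The skeleton is *atom-rooted* if, for each of its relays, all paths from $\mathsf S$ to that relay start with the same edge.

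By an *atomic network* $\mathbf h=[h_1,\dots,h_{H_v}]$ we mean the three-layer network of [4, Fig. 1]. It is the expansion of the paths $\mathsf S\to v_i\to\mathsf D$ in which both edges at the atom $v_i$ have width $h_i$. Its skeleton is atom-rooted. Its secrecy capacity for $M\ge H_v$ is given in [4, Theorem 3].

## III. Main Results

We begin with the topologies on which the schedule never needs to depend on $K$.

**Theorem 1.** *Let $\Gamma$ be a skeleton.*

*(a) If $\Gamma$ is atom-rooted, then for every expansion and every $M$ there is a schedule $y$ with $\mathsf C(y,K)=\mathsf C_s(K)$ for all $K$. These rates are attained with relays that only route.*

*(b) Otherwise, for every $\varepsilon>0$, some expansion of $\Gamma$ has $\pi\ge 3/2-\varepsilon$ for all $M\ge2$.*

*Proof:* See Section IV-B. ∎

**Example 1.** Take $\mathbf h=[3,2,2]$ and $M=3$, for which [4] uses different strategies at $K=1$ and $K=5$. Activate each path through $v_i$ for a fraction $1/h_i$ of the time. For $K=0,\dots,6$ this schedule achieves $3,\frac52,2,\frac32,1,\frac23,\frac13$, which is the capacity in every case.

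**Remark 1.** In Theorem 1(a) the encoder need not know $K$ either. By Lemma 2 below, one linear code delivers $n\widehat M$ uniform packets so that, for every $K$, the first $n\mathsf C_s(K)$ of them are perfectly secure against $K$ wiretaps.

We turn to arbitrary networks. For $0<c_1\le\dots\le c_L$, set $c_0=0$ and
$$\Phi(c_1,\dots,c_L)=\sum_{l=1}^L\frac{c_l-c_{l-1}}{c_l}.$$

**Theorem 2.** *For any network and any $M$, let $\mathcal K=\{K_1>\dots>K_L\}\subseteq[0:H_e-1]$ and $\delta=1-K_1/H_e$. Then*
$$\pi(\mathcal K)\le\Phi\big(\mathsf C_s(K_1),\dots,\mathsf C_s(K_L)\big)\le\min\Big\{L,\ 1+\ln\frac{\widehat M}{\delta},\ 1+2\ln(K_1+1)\Big\}.$$

*Proof:* See Section IV-C. ∎

The proof only shares time among codes designed for the different values of $K$. The next theorem shows that, in the worst case, no joint design does better.

**Theorem 3.** *For all integers $1\le a_1<\dots<a_L$ and every $\varepsilon>0$, there are a network with $H_v=a_L$ and a set $\mathcal K=\{K_1>\dots>K_L\}$ with $K_1\le\varepsilon H_e$ such that, for all $M\ge a_L$,*
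$$a_l-\varepsilon\le\mathsf C_s(K_l)\le a_l\quad(l\in[L]),\qquad\pi(\mathcal K)\ge\Phi(a_1,\dots,a_L)-\varepsilon .$$
*In particular, $a_l=l$ gives $\pi(\mathcal K)\ge\Lambda_{\widehat M}-\varepsilon$.*

*Proof:* See Section IV-D. ∎

The conflict in Theorem 3 is between many vertex-disjoint paths and fewer, better protected ones. It cannot arise when $H_v=1$. Coding at the relays creates a second conflict, which can.

**Example 2.** Let three atoms be joined to $\mathsf S$ by bundles of widths $2,1,1$. Join each atom to a common relay $v_0$, and $v_0$ to $\mathsf D$, by bundles of a large width $w$. Let $M=2$, and let $z_i$ be the fraction of time that $v_0$ listens to atom $i$.

- For $K=2$, routing achieves $1/2$ with $z=(\frac12,\frac14,\frac14)$.
- For $K=3$, the first atom can add its two inputs and send only their sum. This achieves $\frac13-\frac3w$ with $z=(\frac13,\frac13,\frac13)$, by Lemma 3 below.

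Tapping all source edges except those of one atom shows that $\mathsf C(y,2)\le z_1$ and $\mathsf C(y,3)\le\min\{z_2,z_3\}$. Hence $\mathsf C(y,2)+2\mathsf C(y,3)\le1$ for every schedule, and $\pi\ge\frac76-\frac6w$.

With atoms of many different sizes, this effect is unbounded.

**Theorem 4.** *For all integers $L\ge1$ and $\beta\ge3$, there is a network with five layers of relays, $H_v=1$, $H_e\le2\beta^{3L}$ and $|\mathcal V|\le H_e^3$, and there is a set $\mathcal K$ of size $L$, such that for all $M\ge\beta^L$,*
$$\pi(\mathcal K)\ge(1-2/\beta)L .$$

*Proof:* See Section IV-E. ∎

**Corollary 1.** *In the following, suprema are over all networks and all $M$ subject to the stated restriction.*

*(i) For $0<\delta<1$, let $\pi^\star(m,\delta)$ be the supremum of $\pi([0:\lfloor(1-\delta)H_e\rfloor])$ subject to $\widehat M\le m$. Then*
$$\max\Big\{\Lambda_m,\ \tfrac12\big\lfloor\log_{64}\tfrac1{2\delta}\big\rfloor\Big\}\le\pi^\star(m,\delta)\le1+\ln\frac m\delta ,$$
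*so $\pi^\star(m,\delta)=\Theta(1+\log(m/\delta))$.*

*(ii) The supremum of $\pi(\mathcal K)$ subject to $|\mathcal K|=L$ is exactly $L$.*

*(iii) The supremum of $\pi$ subject to $|\mathcal V|\le N$ is $\Theta(\log N)$.*

*Proof:* The upper bounds follow from Theorem 2, with $H_e\le|\mathcal V|$ for (iii). The bound $\Lambda_m$ follows from Theorem 3. The other lower bounds follow from Theorem 4, with $\beta\to\infty$ for (ii) and $\beta=4$ otherwise. For (i), choose $L$ maximal with $2\cdot64^L\le1/\delta$. Then every $K<H_e$ satisfies $K\le(1-\delta)H_e$. ∎

For instance, when at most half of a minimum edge cut can be tapped, the two bounds in (i) differ by less than $1.12$ for every $m$.

Theorem 2 uses near-optimal codes, which we do not know how to find in general. Our last result is explicit. It compares a fixed routing with the capacity against a possibly stronger eavesdropper.

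**Theorem 5.** *For any network and any $M$, one can compute in polynomial time a schedule $y$ such that, with relays that only route,*
$$\mathsf C(y,K)\ge\frac1{\Lambda_{\widehat M}}\Big(1-\frac K{K'+1}\Big)\mathsf C_s(K')\qquad\text{for all }0\le K\le K'. \tag{3}$$
*For every value of $\widehat M$, the constant $\Lambda_{\widehat M}$ cannot be reduced, even if all schedules and all codes are allowed.*

*Proof:* See Section IV-F. ∎

**Remark 2.** Corollary 1(i) is stated in terms of $\widehat M$, and Theorem 4 needs many source beams. If $M$ itself is fixed and $K$ may approach $H_e$, we only know that the worst price lies between $\Lambda_M$ and $M$. We also do not know whether the constant $3/2$ in Theorem 1(b) is the best possible.

## IV. Proof of Main Results

### A. Preliminaries

Grouping packets into elements of an extension field does not change rates, so we take $q$ as large as needed. The first two lemmas are standard in secure network coding (compare [5], [6], [9]).

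**Lemma 1.** *Let $|\mathcal Z|\le K$, and let $\mathcal Z\cup\mathcal F$ meet every $\mathsf S$–$\mathsf D$ path. Every zero-error code satisfying (1) has $H(W)\le\varepsilon+H(T_{\mathcal F}\mid T_{\mathcal Z})$. Hence $\mathsf C(y,K)\le y(\mathcal F)$.*

In particular, if $K$ edges and $\nu$ relays together meet every path, then $\mathsf C_s(K)\le\nu$. Taking $\mathcal F$ to be the source edges, or the edges entering a minimum vertex cut, gives $\mathsf C_s(K)\le\widehat M$.

**Lemma 2.** *Suppose that, in $n$ slots of a schedule $y$, all packets are linear functions of a uniform vector $X$ drawn by $\mathsf S$, and that $\mathsf D$ receives $V$. There is an invertible linear transform of a basis of $V$ such that, for every $\mathcal Z$, its first $H(V\mid T_{\mathcal Z})$ coordinates are uniform and independent of $T_{\mathcal Z}$. Hence, for all $K$,*
$$\mathsf C(y,K)\ge\frac1n\min_{|\mathcal Z|\le K}H(V\mid T_{\mathcal Z}).$$

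Suppose that paths $p$ have rational weights $x_p$ whose edge loads form a schedule $y$. Routing $nx_p$ independent packets on each $p$ and applying Lemma 2 gives
$$\mathsf C(y,K)\ \ge\ \min_{|\mathcal Z|\le K}\sum_{p:\,p\cap\mathcal Z=\varnothing}x_p\ \ge\ \sum_px_p-K\max_ey_e . \tag{4}$$

The third lemma is the coding scheme behind Example 2.

**Lemma 3.** *Let a skeleton contain paths $P_1,\dots,P_k$ from $\mathsf S$ to a relay $v_0$, with no common edges and no other common vertices, and a path $P_0$ from $v_0$ to $\mathsf D$. For $i\in[k]$, let one edge of $P_i$, called its neck, have width $h_i$. Let all other edges of $P_0,\dots,P_k$ have width $w$. Fix an integer $j\ge1$ and put*
$$g_i=\begin{cases}h_i&\text{if the neck of }P_i\text{ ends at }v_0,\\ \min\{h_i,j\}&\text{otherwise,}\end{cases}\qquad\sigma=\sum_ig_i,\qquad h=\sum_ih_i .$$
*If $\max_ih_i\le\sigma$ and $h\le M\sigma$, then for $K\le h$,*
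$$\mathsf C_s(K)\ge\frac{\min\{j,h-K\}}\sigma-\frac Kw .$$

All our lower bounds on the price use the following consequence of Definition 2. For weights $\omega_K\ge0$,
$$\sum_{K\in\mathcal K}\omega_K\mathsf C(y,K)\le B\ \text{ for all }y\quad\Longrightarrow\quad\pi(\mathcal K)\ge\frac1B\sum_{K\in\mathcal K}\omega_K\mathsf C_s(K). \tag{5}$$

### B. Proof of Theorem 1

**Part (a).** We split the expansion into components. For each skeleton edge $(\mathsf S,v)$ with $v\neq\mathsf D$, one component consists of the bundle of that edge and everything reachable from $v$. Its atom is $v$. If $(\mathsf S,\mathsf D)$ is a skeleton edge, each path of its bundle is a component, with its middle relay as atom.

Since $\Gamma$ is atom-rooted, the components share only $\mathsf S$ and $\mathsf D$, and every $\mathsf S$–$\mathsf D$ path in a component passes through its atom. There are therefore $H_v$ components. Let component $i$ contain $h_i$ edge-disjoint paths and no more, with $h_1\ge h_2\ge\cdots$. Then $H_e=\sum_ih_i$.

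**1) Schedule.** Let $\theta>0$ be the least solution of $\sum_i\min\{1,h_i\theta\}=\widehat M$. It is rational. Give weight $\min\{\theta,1/h_i\}$ to each of $h_i$ edge-disjoint paths in component $i$. Listed by component, these weights form a nondecreasing vector $x_1\le\dots\le x_{H_e}$.

Each component has total weight at most $1$, and the overall total is $\widehat M$. The edge loads thus form a schedule $y$. Fix $K<H_e$ and let $j=H_e-K$. Since $K$ edges meet at most $K$ of the paths, (4) gives
$$\mathsf C(y,K)\ge x_1+\dots+x_j . \tag{6}$$

**2) Converse.** Consider any schedule and any code. Let $\mathcal F_i$ be a minimum edge cut of component $i$. An edge of $\mathcal F_i$ that leaves $\mathsf S$ can be replaced by the unique edge that follows it, so we assume that there is none. Then $T_{\mathcal F_i}$ is a function of the packets that enter the atom. It is also a function of the packets that $\mathsf S$ sends into the component. Hence $\rho_i=H(T_{\mathcal F_i})/n$ satisfies
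$$\rho_i\le1,\qquad\sum_i\rho_i\le\widehat M .$$

Take integers $0\le j_i\le h_i$ with $\sum_ij_i=j$. By Han's inequality, in the form of [2, Lemma 1], some $\mathcal Z_i\subseteq\mathcal F_i$ of size $h_i-j_i$ satisfies $H(T_{\mathcal F_i}\mid T_{\mathcal Z_i})\le(j_i/h_i)H(T_{\mathcal F_i})$. These sets contain $K$ edges in total, so Lemma 1 gives
$$H(W)\le\varepsilon+\sum_iH(T_{\mathcal F_i}\mid T_{\mathcal Z_i})\le\varepsilon+n\sum_ij_i\frac{\rho_i}{h_i}.$$
Let $x'$ be the vector with $h_i$ entries equal to $\rho_i/h_i$, listed by component. We have shown that $(H(W)-\varepsilon)/n$ is at most the sum of any $j$ entries of $x'$.

Let $s$ be the number of components with $h_i\theta\ge1$, and let $b=h_1+\dots+h_s$. If $j\le b$, each of the first $j$ entries of $x'$ is at most the corresponding entry of $x$.

If $j>b$, put $\tau=(j-b)/(H_e-b)$. Choose the first $b$ entries of $x'$ and the $j-b$ smallest of the others. Their sum is at most
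$$(1-\tau)\sum_{i\le s}\rho_i+\tau\sum_i\rho_i\ \le\ s+\tau(\widehat M-s)\ =\ s+(j-b)\theta\ =\ x_1+\dots+x_j,$$
where we used $\widehat M-s=(H_e-b)\theta$.

In both cases the bound matches (6). For $K\ge H_e$ the capacity is zero by Lemma 1. This proves (a).

**Part (b).** Let $v_0$ be the first relay, in a topological order of $\Gamma$, that is reached by two paths $P_1,P_2$ with different first edges. By this choice the two paths share no other relay. Since $\Gamma$ has no parallel edges, we may assume that $P_1$ has at least two edges. Let $P_0$ be a path from $v_0$ to $\mathsf D$. By acyclicity it meets $P_1$ and $P_2$ only at $v_0$.

**1) Widths.** Let $s$ be the number of skeleton edges outside these three paths, and give those edges width $1$. Take an integer $j\ge s+2$, and put $d=j^2$ and $w=j^4$.

The necks are the *first* edge of $P_1$ and the *last* edge of $P_2$, both of width $d$. The other edges of the three paths have width $w$. Then $H_e\ge2d$. Set
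$$K_1=2d-j+s,\qquad K_2=d+s .$$
Both are smaller than $2d$.

**2) Capacities.** Lemma 3 applies with $h=2d$ and $\sigma=d+j$ whenever $M\ge2$. Together with (2), it gives
$$\frac dj\,\mathsf C_s(K_1)\ge\frac{j-s}{j+1}-\frac2j,\qquad\mathsf C_s(K_2)\ge\frac12-\frac s{2d}. \tag{7}$$

**3) Fixed schedules.** Let $z_i$ be the total activation of the edges that enter $v_0$ from the last bundle of $P_i$. Then $z_1+z_2\le1$. Let the eavesdropper tap one edge in each of the $s$ outside bundles. Every untapped path now follows $P_1$ or $P_2$.

With $K_1$ taps, she can also cut the neck of $P_1$ and tap the $d-j$ most active edges that enter $v_0$ from $P_2$. Lemma 1 gives $\mathsf C(y,K_1)\le z_2j/d$.

With $K_2$ taps, she can instead cut the neck of $P_2$, which gives $\mathsf C(y,K_2)\le z_1$. Therefore
$$\frac dj\,\mathsf C(y,K_1)+\mathsf C(y,K_2)\le1 .$$
By (5), $\pi$ is at least the sum of the right-hand sides in (7). This sum tends to $3/2$ as $j\to\infty$. ∎

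### C. Proof of Theorem 2

Put $c_l=\mathsf C_s(K_l)$, so that $0<c_1\le\dots\le c_L$, and write $\Phi$ for $\Phi(c_1,\dots,c_L)$. Choose schedules $y^l$ with $\mathsf C(y^l,K_l)\ge(1-\varepsilon)c_l$. Let
$$y=\sum_l\mu_ly^l,\qquad\mu_l=\frac{c_l-c_{l-1}}{c_l\,\Phi}.$$
The weights $\mu_l$ sum to one, and
$$\mathsf C(y,K_l)\overset{(a)}{\ge}\sum_{r\le l}\mu_r\mathsf C(y^r,K_l)\overset{(b)}{\ge}(1-\varepsilon)\sum_{r\le l}\mu_rc_r=(1-\varepsilon)\frac{c_l}\Phi ,$$
where $(a)$ is concavity and $(b)$ uses $K_l\le K_r$ for $r\le l$. Hence $\pi(\mathcal K)\le\Phi$.

Clearly $\Phi\le L$. The inequality $1-1/t\le\ln t$ gives $\Phi\le1+\ln(c_L/c_1)$. We have $c_L\le\widehat M$, and $c_1\ge\delta$ by (2), which gives the second bound.

For the third bound we show that $c_L/c_1\le(K_1+1)^2$. If $\widehat M\le K_1$, this follows from $c_1\ge\delta\ge1/(K_1+1)$. Otherwise, (4) applied to $\widehat M$ vertex-disjoint paths gives $c_1\ge\widehat M-K_1$, and $\widehat M/(\widehat M-K_1)\le K_1+1$. ∎

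### D. Proof of Theorem 3

**1) Construction.** Let $A=a_L$, take an integer $\lambda\ge2$, and put $N=2A\lambda$. Set $K_L=0$ and $w_L=1$. For $l=L-1,\dots,1$, set
$$K_l=\sum_{r>l}a_rw_r,\qquad w_l=\lambda^2K_l .$$
Then $w_1\ge\dots\ge w_L$. The skeleton has relays $v_1,\dots,v_N$ and the following edges:

- for each $l\in[L]$ and $i\le N-a_l$, an edge $(v_i,v_{i+a_l})$ of *type* $l$ and width $w_l$;
- edges $(\mathsf S,v_i)$ for $i\le A$ and $(v_i,\mathsf D)$ for $i>N-A$, all of width $w_1$.

**2) Achievability.** Fix $l$. For each $i\in[a_l]$, go from $\mathsf S$ to $v_i$, follow edges of type $l$ until the index exceeds $N-A$, and then go to $\mathsf D$. These $a_l$ skeleton paths use different residue classes modulo $a_l$, so they are vertex-disjoint. Send a unit flow on each, split evenly within each bundle. Every edge has load at most $1/w_l$, so (4) gives
$$\mathsf C_s(K_l)\ \ge\ \mathsf C_s(\lambda K_l)\ \ge\ a_l-\frac1\lambda\ \ge\ \Big(1-\frac1\lambda\Big)a_l . \tag{8}$$

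The case $l=L$ shows that $H_v\ge A$, and equality holds because $v_1,\dots,v_A$ form a vertex cut. The case $l=1$ shows that $H_e\ge w_1$, so $K_1\le H_e/\lambda^2$.

**3) Converse.** For $i\in[A:N-A]$, consider the skeleton edges that leave $\{\mathsf S,v_1,\dots,v_i\}$. Exactly $a_r$ of them have type $r$, with tails $v_{i-a_r+1},\dots,v_i$, and there are no others.

With $K_l$ taps, the eavesdropper covers all first hops in the bundles of those edges that have type $r>l$. The remaining edges have their tails among $a_l$ relays, so $\mathsf C_s(K_l)\le a_l$.

Now fix a schedule. Let $Y_{t,r}$ be the total activation of the first hops of the type-$r$ bundle leaving $v_t$, and zero if there is no such bundle. The single transmit beam of $v_t$ gives $\sum_rY_{t,r}\le1$. By Lemma 1,
$$\mathsf C(y,K_l)\le\sum_{r\le l}\ \sum_{t=i-a_r+1}^{i}Y_{t,r}.$$
Average over the $N-2A+1$ values of $i$. Each $Y_{t,r}$ appears at most $a_r$ times, so
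$$\mathsf C(y,K_l)\le\sum_{r\le l}a_r\eta_r,\qquad\text{where}\quad\eta_r=\frac{\sum_tY_{t,r}}{N-2A+1}\quad\text{and}\quad\sum_r\eta_r\le\frac\lambda{\lambda-1}.$$

Put $\omega_l=1/a_l-1/a_{l+1}$ for $l<L$, and $\omega_L=1/a_L$. Since $\sum_{l\ge r}\omega_l=1/a_r$, we obtain
$$\sum_l\omega_l\mathsf C(y,K_l)\le\frac\lambda{\lambda-1},\qquad\sum_l\omega_la_l=\Phi(a_1,\dots,a_L). \tag{9}$$
By (5), (8) and (9), $\pi(\mathcal K)\ge(1-1/\lambda)^2\,\Phi(a_1,\dots,a_L)$. Taking $\lambda$ large completes the proof. ∎

### E. Proof of Theorem 4

**1) Construction.** For each $l\in[L]$, take $m_l=\beta^{2L-l}$ atoms of *class* $l$. Each is joined to $\mathsf S$ by a bundle of width $d_l=\beta^{2l}$. Let
$$h=\sum_lm_ld_l=\sum_l\beta^{2L+l},\qquad\text{so that}\quad\beta^{3L}\le h\le2\beta^{3L}.$$
Join every atom to a relay $v_0$, and $v_0$ to $\mathsf D$, by bundles of width $w=h^2$.

The network has five layers of relays, with $H_v=1$ and $H_e=h$. There are at most $h/9$ atoms and $h\ge27$, so $|\mathcal V|\le h^3/9+h^2+2h+3\le h^3$. Let $\mathcal K$ consist of the numbers $K_l=h-d_l$.

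**2) Achievability.** Apply Lemma 3 with the source bundles as necks and $j=d_l$. Then
$$\sigma=\sum_rm_r\min\{d_r,d_l\}=m_ld_l\sum_r\beta^{-|r-l|},$$
and hence
$$\beta^{2L+1}\le\sigma\le m_ld_l\,\frac{\beta+1}{\beta-1}.$$
The hypotheses of the lemma hold, since $d_L=\beta^{2L}\le\sigma$ and $h/\sigma\le2\beta^{L-1}\le M$. Using $m_l/h\le1/d_l\le\beta^{-2}$, we get
$$m_l\,\mathsf C_s(K_l)\ \ge\ \frac{\beta-1}{\beta+1}-\frac{m_lh}w\ \ge\ 1-\frac2{\beta+1}-\frac1{\beta^2}\ \ge\ 1-\frac2\beta . \tag{10}$$

**3) Converse.** Fix a schedule, and let $z_i$ be the total activation of the edges that enter $v_0$ from the bundle of atom $i$. Then $\sum_iz_i\le1$.

If atom $i$ has class $l$, then $K_l$ taps cover every source edge except those leading to atom $i$. Lemma 1 gives $\mathsf C(y,K_l)\le z_i$. Summing over all atoms,
$$\sum_lm_l\,\mathsf C(y,K_l)\le1 .$$
The theorem follows from (5) and (10). ∎

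### F. Proof of Theorem 5

**1) Schedule.** For $a\in[\widehat M]$, consider the flows of value $a$ that send at most one unit through each relay. Such flows exist because $a\le H_v$. Let $f^a$ be a rational one with the smallest maximum edge load, which is found by a linear program. Each $f^a$ is a schedule, and so is the convex combination
$$y=\frac1{\Lambda_{\widehat M}}\sum_{a=1}^{\widehat M}\frac{f^a}a .$$

**2) Guarantee.** Fix $K\le K'$, and let $\kappa=\lceil\mathsf C_s(K')\rceil\le\widehat M$. Fix $a\in[\kappa]$, and suppose that $\nu$ relays and $b$ edges together meet every path. Then $\nu\ge a$ or $b\ge K'+1$, since otherwise Lemma 1 would give $\mathsf C_s(K')\le a-1\le\kappa-1$.

Give capacity $1$ to each relay and capacity $a/(K'+1)$ to each edge. We have just shown that every cut has capacity at least $a$. By the max-flow min-cut theorem, $f^a$ therefore has maximum edge load at most $a/(K'+1)$. From (4) and concavity,
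$$\mathsf C(y,K)\ge\frac1{\Lambda_{\widehat M}}\sum_{a=1}^\kappa\frac1a\Big(a-\frac{Ka}{K'+1}\Big)=\frac\kappa{\Lambda_{\widehat M}}\Big(1-\frac K{K'+1}\Big),$$
which implies (3).

**3) Optimality.** Take the network of Section IV-D with $a_l=l$ and $M=L$, so that $\widehat M=L$. Suppose that some schedule satisfies (3) with a constant $\gamma$ in place of $\Lambda_L$.

Choosing $K=K_l$ and $K'=\lambda K_l$, and using (8), gives $\mathsf C(y,K_l)\ge(1-1/\lambda)^2\,l/\gamma$. Then (9) gives $\gamma\ge(1-1/\lambda)^3\Lambda_L$. Any $\gamma<\Lambda_L$ therefore fails once $\lambda$ is large. ∎

## Appendix A: Proof of Lemma 1

Delete the edges of $\mathcal Z\cup\mathcal F$, and consider a vertex that is no longer reachable from $\mathsf S$. Each of its incoming edges was either deleted or leaves another unreachable vertex. Relays are deterministic, so by induction in topological order the inputs of this vertex are functions of $(T_{\mathcal Z},T_{\mathcal F})$.

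This applies to $\mathsf D$, and hence $W$ is a function of $(T_{\mathcal Z},T_{\mathcal F})$. Therefore
$$H(W)=I(W;T_{\mathcal Z})+H(W\mid T_{\mathcal Z})\le\varepsilon+H(T_{\mathcal F}\mid T_{\mathcal Z})\le\varepsilon+ny(\mathcal F).$$
∎

## Appendix B: Proof of Lemma 2

Take $q>2^{|\mathcal E|}$. Passing to an extension field does not change ranks. Let $U$ and $U_{\mathcal Z}$ be the spaces of linear forms in $X$ spanned by $V$ and by $T_{\mathcal Z}$. Then
$$r(\mathcal Z):=H(V\mid T_{\mathcal Z})=\dim(U+U_{\mathcal Z})-\dim U_{\mathcal Z}.$$

For $t=1,\dots,\dim U$, choose $\phi_t\in U$ outside the space $U_{\mathcal Z}+\langle\phi_1,\dots,\phi_{t-1}\rangle$ for every $\mathcal Z$ with $r(\mathcal Z)\ge t$. Each of these spaces meets $U$ in a proper subspace, and fewer than $q$ proper subspaces cannot cover $U$. The choice is therefore possible.

Taking $\mathcal Z=\varnothing$ shows that the $\phi_t$ form a basis of $U$. For every $\mathcal Z$, the forms $\phi_1,\dots,\phi_{r(\mathcal Z)}$ are linearly independent modulo $U_{\mathcal Z}$. Their values are thus uniform and independent of $T_{\mathcal Z}$.

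Let $r=\min_{|\mathcal Z|\le K}r(\mathcal Z)$. To send a uniform $W\in\mathbb F_q^r$, the source draws $X$ uniformly subject to $(\phi_1(X),\dots,\phi_r(X))=W$. Then $X$ is uniform, $\mathsf D$ recovers $W$, and secrecy is perfect. Repeating this block gives codes of all large lengths. ∎

## Appendix C: Proof of Lemma 3

Take $n=\sigma w$, and call a vector of $w$ packets a *symbol*.

**1) Transmission.** The source sends $h_i$ independent uniform symbols along $P_i$, one through each two-hop path of the neck. The head of the neck multiplies them by a $g_i\times h_i$ matrix in which every $g_i$ columns are independent, taken to be the identity if $g_i=h_i$. The resulting $g_i$ symbols are forwarded to $v_0$, and from there to $\mathsf D$. In every bundle other than a neck, the $t$-th two-hop path carries the $t$-th packet of each symbol.

**2) Schedule.** Each relay receives and sends at most $\sigma$ symbols, that is, at most $n$ packets. The destination receives $n$ packets, and the source sends $hw\le Mn$ packets. The edge loads therefore form a schedule.

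**3) Security.** Let $|\mathcal Z|\le K$, and let $\mathcal Z'$ be the part of $\mathcal Z$ that lies in the necks. Let $j_i$ be the number of two-hop paths in neck $i$ that avoid $\mathcal Z'$, so that $\sum_ij_i\ge h-K$.

Any $j_i$ columns of the $i$-th matrix have rank $\min\{g_i,j_i\}$. This rank is at least $\min\{j,j_i\}$, because $j_i\le h_i$. The inputs to different necks are independent, so
$$H(V\mid T_{\mathcal Z'})=w\sum_i\min\{g_i,j_i\}\ge w\min\{j,h-K\}.$$
Every edge outside the necks carries at most $\sigma$ packets. Hence $H(V\mid T_{\mathcal Z})\ge w\min\{j,h-K\}-K\sigma$. Dividing by $n$ and applying Lemma 2 completes the proof. ∎

## References

[1] Y. H. Ezzeldin, M. Cardone, C. Fragouli, and G. Caire, "Gaussian 1-2-1 networks: Capacity results for mmWave communications," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, 2021.

[2] G. K. Agarwal, Y. H. Ezzeldin, M. Cardone, and C. Fragouli, "Secure communication over 1-2-1 networks," in *Proc. IEEE ISIT*, 2018, arXiv:1801.03061.

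[3] Y. H. Ezzeldin, M. Cardone, and C. Fragouli, "Multilevel secrecy over 1-2-1 networks," in *Proc. IEEE ITW*, 2020.

[4] M. Milanian, M. Jeong, and M. Cardone, "On the secrecy capacity of 1-2-1 atomic networks," arXiv:2405.05823, 2024.

[5] N. Cai and R. W. Yeung, "Secure network coding," in *Proc. IEEE ISIT*, 2002.

[6] K. Harada and H. Yamamoto, "Strongly secure linear network coding," *IEICE Trans. Fundamentals*, vol. E91-A, no. 10, 2008.

[7] D. Silva and F. R. Kschischang, "Universal secure network coding via rank-metric codes," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[8] H. D. Ly, T. Liu, and Y. Blankenship, "Security embedding codes," arXiv:1102.1475, 2011.

[9] T. Cui, T. Ho, and J. Kliewer, "On secure network coding with nonuniform or restricted wiretap sets," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, 2013.

[10] W. Kishimoto, "A method for obtaining the maximum multiroute flows in a network," *Networks*, vol. 27, no. 4, 1996.

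[11] M. G. Dogan, M. Cardone, and C. Fragouli, "Supporting passive users in mmWave networks," arXiv:2308.14071, 2023.

[12] M. O. Ball and M. Queyranne, "Toward robust revenue management: Competitive analysis of online booking," *Operations Research*, vol. 57, no. 4, 2009.

[13] J. Hartline and A. Sharp, "Incremental flow," *Networks*, vol. 50, no. 1, 2007.
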